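# HIDDEN DEGREES: THE WORST-CASE DEPTH GAP BETWEEN ROLE-AWARE AND ROLE-BLIND NORMALIZED SHEAF DIFFUSION ON DIRECTED GRAPHS IS $n^{1/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sheaf networks can encode edge direction in a complex phase, as the Directional Sheaf Hypergraph Network (DSHN) does, or also in role-aware restriction maps, as SheaFormer does. One SheaFormer layer is known to separate two orientations of a graph that no single diagonal DSHN layer separates. We determine, up to a subpolynomial factor, how far this separation extends on directed graphs, in the same setting of identical input features and exact degree normalization. We construct two orientations of a connected $n$-node graph that one scalar SheaFormer layer separates, while DSHN needs $\Omega(n^{1/3})$ layers for every width, charge and restriction generator. A third orientation gives the same lower bound for SheaFormer itself, against a simple statistic of neighboring degrees. Conversely, in exact arithmetic, any two directed graphs on at most $n$ nodes that $k$ SheaFormer layers separate are separated by a sufficiently wide residual DSHN with $2k+n^{1/3+o(1)}$ layers. The exponent $1/3$ is therefore optimal. In terms of the maximum degree, the optimal exponent is $1/2$.

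## 1 INTRODUCTION AND PREVIOUS WORKS

Sheaf Neural Networks (Hansen & Gebhart, 2020; Bodnar et al., 2022) propagate features through linear *restriction maps* attached to the incidences of a graph. Two ways of making them sensitive to direction are relevant here. DSHN (Mule et al., 2026) multiplies each map by a phase, in the manner of the magnetic Laplacian (Zhang et al., 2021). SheaFormer (Anonymous, 2027) also tells the generator of the maps which nodes are heads and which are tails.

Theorem 4 of Anonymous (2027) shows that the second mechanism adds power. Under identical features, one SheaFormer layer separates two orientations of the four-cycle that no single diagonal DSHN layer separates. The theorem leaves open whether a second DSHN layer always closes the gap, or whether any depth does.

The usual tool for such questions is color refinement (Xu et al., 2019; Morris et al., 2019), which Rossi et al. (2023) match on directed graphs with injective aggregation over in- and out-neighbors. The closest quantitative comparisons we know give small gaps. Geerts et al. (2021) show that access to degrees puts a network at most one round ahead of color refinement. They also show that a graph convolution with a tunable self-loop weight simulates color refinement. Baris (2026) proves a sharp factor of two between two kinds of sheaf-inspired message passing on posets. These results do not settle our question, because the normalized sheaf operator neither aggregates injectively nor reveals degrees on its diagonal.

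We show that this operator can hide the degrees for polynomially many layers, and we find the exponent. All results concern directed graphs and the exactly normalized operator used in the theorem above.

1. Under identical features, one SheaFormer layer separates two orientations on which every role-blind sheaf network needs depth $\Omega(n^{1/3})$. This holds even with full restriction maps, arbitrary generators and global pooling. One orientation is Eulerian and the other is not (Theorem 1).
2. On the same graph, SheaFormer needs depth $\Omega(n^{1/3})$ to separate two orientations that differ in the sums of reciprocal degrees of out-neighbors (Theorem 1).
3. In exact arithmetic, a wide residual DSHN matches the separations of any $k$-layer sheaf network with $2k+n^{1/3+o(1)}$ layers (Theorem 3). The proof combines a maximum principle with the arithmetic of square roots (Theorem 2).

## 2 PRELIMINARIES

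**Directed graphs.** Graphs are finite and have no loops, repeated arcs or isolated nodes. Two opposite arcs are allowed and count as two edges. Node $i$ has out-neighbors $\mathcal N^+(i)$, in-neighbors $\mathcal N^-(i)$ and degree $d_i=|\mathcal N^+(i)|+|\mathcal N^-(i)|$. Adjacency and connectivity ignore direction. A node is *balanced* if $|\mathcal N^+(i)|=|\mathcal N^-(i)|$, and an orientation is *Eulerian* if all nodes are balanced. The *role* $\rho_{ie}$ is $+1$ if $i$ is the tail of $e$ and $-1$ if it is the head.

**Sheaf networks.** Each node carries a representation $X_i\in\mathbb C^{d\times c}$, whose rows are its *streams*. For an edge $e$ with endpoints $i,j$, a generator $\Phi$ produces $F_{i\lhd e}=\Phi(X_i,X_j,\rho_{ie})\in\mathbb R^{d\times d}$. Put $D_i=\sum_{e\ni i}F_{i\lhd e}^\top F_{i\lhd e}$ and $\omega=e^{2\pi\mathbf iq}$, where $q$ is the charge. On a graph, the normalized operator shared by DSHN and SheaFormer is

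$$(QY)_i=\frac12Y_i+\frac12\sum_{e=\{i,j\}}\omega^{\rho_{ie}}\,D_i^{-1/2}F_{i\lhd e}^\top F_{j\lhd e}D_j^{-1/2}\,Y_j. \tag{1}$$

A *sheaf layer* computes

$$Z=Q\,(I\otimes W_1)XW_2,\qquad X_i'=\Psi\big(X_i,Z_i,\{\!\{(X_j,Z_j):j\in V\}\!\}\big). \tag{2}$$

The functions $\Phi$ and $\Psi$ are arbitrary, and all parameters, including $q$, may change between layers. Thus $\Psi$ covers residual connections, activations, whitening and global pooling. A *sheaf network* is a nodewise embedding followed by sheaf layers. It is *role-blind* if every $\Phi$ ignores its third argument. SheaFormer is a sheaf network, and DSHN is a role-blind one.

As in Theorem 4 of Anonymous (2027), we consider parameters for which every $D_i$ is positive definite, and we evaluate networks exactly and without dropout. A network *separates* two graphs if their multisets of output representations differ.

**Residual DSHN.** Our upper bound uses a specific role-blind network. Its restriction maps are diagonal. In each layer they are produced by an MLP with $\tanh$ output from the real and imaginary parts of $X_i$ and $X_i+X_j$. Its update is $\sigma(X+Z)$ or $X+\sigma(Z)$, where $\sigma(z)=z\,\mathbf 1[\Re z\ge0]$; the proof covers both placements. Residual connections are an option of DSHN, and the proof of the one-layer separation allows them too.

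**Ratio layers.** For comparison we use layers that are given the ratios of adjacent degrees. A *ratio layer* computes, for arbitrary vector-valued $\varphi$ and arbitrary $\Psi$,

$$U_i=\frac1{d_i}\sum_{e=\{i,j\}}\varphi\big(X_i,X_j,\rho_{ie},d_j/d_i\big),\qquad X_i'=\Psi\big(X_i,U_i,\{\!\{(X_j,U_j):j\in V\}\!\}\big). \tag{3}$$

An example is multi-head softmax attention over the neighbors, with role-dependent scores and values: $U_i$ holds the numerators and denominators, and $\Psi$ divides them.

## 3 HIDING AN ORIENTATION FROM SHEAF DIFFUSION

This section states the lower bounds. The construction is given in Appendix A, and the proofs of the results of Sections 3 and 4 in Appendix B.

**What the phase measures.** Where the representations are locally constant, a role-blind layer sees the orientation at $i$ only through two weighted sums. We arrange that, on a large region,

$$\sum_{j\in\mathcal N^+(i)}\frac1{\sqrt{d_id_j}}=\sum_{j\in\mathcal N^-(i)}\frac1{\sqrt{d_id_j}}=\frac12. \tag{4}$$

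The region then looks regular and Eulerian to the network. It need be neither, since many neighbors of large degree can offset a few of small degree.

**Keeping the degrees hidden.** We use degrees $8m^2$, where the integer $m$ at each vertex of an auxiliary graph is the average of its values at the neighbors. Along a chain of $\Theta(L)$ levels, $m=\Theta(L)$ changes by one per level. Each level has $\Theta(L^2)$ nodes. Eq. 4 can fail only at the far ends of the chains, and this information travels at most two levels per layer.

**Theorem 1.** *For every $L\ge1$ there is a connected simple graph with $O(L^3)$ nodes and maximum degree $O(L^2)$ that has three orientations $G_A,G_B,G_C$ with the following properties when every node has input feature $1$.*

**(1)** *$G_A$ is Eulerian, while $G_B$ has nodes with out- and in-degree in the ratio $5:3$. Every role-blind sheaf network of depth at most $L$ gives each node the same representation on $G_A$ and $G_B$. One SheaFormer layer with $q=0$ and $d=c=1$ separates them.*

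**(2)** *Every sheaf network of depth at most $L$, including SheaFormer, gives each node the same representation on $G_A$ and $G_C$. The single ratio layer $i\mapsto\sum_{j\in\mathcal N^+(i)}1/d_j$ separates them.*

The hidden differences do not shrink with $L$. In part (1), the propagated branch of SheaFormer changes by more than $0.02$ at some nodes. In part (2), the output changes by $1/12$ at some nodes.

## 4 RECOVERING THE HIDDEN DEGREES

We now show that no graph hides its degree ratios for much longer.

**Normalized refinement.** Let $a_{ij}\in\{0,1,2\}$ be the number of edges between $i$ and $j$. For a set of nodes $C$, define

$$\pi_i(C)=\frac1{d_i}\sum_{j\in C}a_{ij},\qquad w_i^\pm(C)=\sum_{j\in\mathcal N^\pm(i)\cap C}\frac1{\sqrt{d_id_j}},\qquad w_i(C)=w_i^+(C)+w_i^-(C). \tag{5}$$

Let $\mathcal P_0$ be the partition of the nodes by input feature. Two nodes share a class of $\mathcal P_{t+1}$ if they share a class of $\mathcal P_t$ and have the same values of $\pi(C)$, $w^+(C)$ and $w^-(C)$ for every $C\in\mathcal P_t$. To compare two graphs, we run this process on their disjoint union.

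**Lemma 1.** *Let $G,G'$ have at most $n$ nodes each and positive scalar input features, and let $4q\notin\mathbb Z$. For every $t$ there is a residual DSHN of depth $t$, with charge $q$, $d=16n^2$ and $c=2$, under which nodes in different classes of $\mathcal P_t$ have different outputs.*

**Degree recovery.** Suppose that all neighbors $j$ of $i$ in a class $C$ have the same degree. Then $d_j/d_i=(\pi_i(C)/w_i(C))^2$, so the refinement reveals the degree ratio. The next theorem bounds the time until this happens. Given $n$ and $\Delta$, put

$$b=\lfloor\log_2\Delta\rfloor,\quad \kappa=e^{2\sqrt b},\quad \ell=\big\lceil3\kappa\min\{n^{1/3},\Delta^{1/2}\}\big\rceil,\quad T(n,\Delta)=2(2\ell+1)(b+1). \tag{6}$$

For $\Delta\ge2$, this gives $T(n,\Delta)=\min\{n^{1/3},\Delta^{1/2}\}\,e^{O(\sqrt{\log\Delta})}$.

**Theorem 2.** *Consider a directed graph with degrees at most $\Delta$, connected components of at most $n$ nodes, and any initial partition. If two nodes have a common neighbor and share a class of $\mathcal P_{T(n,\Delta)}$, then they have the same degree.*

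The proof has three steps. A maximum principle shows that hiding a degree difference for $t$ rounds requires $\Omega(t)$ distinct degrees. The linear independence of square roots (Besicovitch, 1940) confines these degrees to few classes modulo squares, so they must grow almost as fast as the squares do. Finally, we find $t$ nearly disjoint neighborhoods of size $t^2$, up to subpolynomial factors. Independence over $\mathbb Q$ was previously used to encode multisets in graph networks (Bravo et al., 2024). Here it constrains the graph itself.

**Theorem 3.** *Let $G,G'$ be directed graphs with at most $n$ nodes each, degrees at most $\Delta$ and positive scalar input features. Let $T=T(n,\Delta)$.*

**(1)** *If $k$ ratio layers separate $G$ and $G'$, then so does a residual DSHN of depth $T+k$.*

**(2)** *If a sheaf network of depth $k$, such as SheaFormer, separates them, then so does a residual DSHN of depth $T+2k$.*

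*The DSHN has $d=16n^2$, $c=2$ and any prescribed charge with $4q\notin\mathbb Z$. Its weights may depend on the pair. If both graphs are regular, or if the input feature determines the degree, $T$ can be replaced by $0$.*

In particular, two residual DSHN layers separate the four-cycles of Anonymous (2027), and no pair of regular graphs gives a larger gap against one SheaFormer layer. For general graphs, the two bounds meet in the exponent.

**Corollary 1.** *Consider all pairs of orientations of a common graph on at most $n$ nodes, with input feature $1$, that one SheaFormer layer separates. Let $L^*(n)$ be the least depth within which each such pair is separated by some DSHN, of any width and with residual connections allowed. Then*

$$\Omega(n^{1/3})\le L^*(n)\le n^{1/3}e^{O(\sqrt{\log n})}.$$

*For graphs of any size with maximum degree at most $\Delta$, the corresponding depth lies between $\Omega(\Delta^{1/2})$ and $\Delta^{1/2}e^{O(\sqrt{\log\Delta})}$.*

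## 5 CONCLUSIONS

On directed graphs with identical features, the one-layer advantage of SheaFormer over DSHN extends to $\Omega(n^{1/3})$ layers. Against wide residual DSHNs it extends to no higher power of $n$. The polynomial gap comes from degree information that the normalization conceals, and SheaFormer suffers from a delay of the same kind. Supplying the degree as an input reduces the gap between the two models to at most a factor of two.

The lower bounds concern the operator in Eq. 1. They do not cover implementations that add a constant to $D_i$ or in which a floor on $D_i$ is active. The upper bound uses exact arithmetic and quadratically many streams. It does not address training or hyperedges with more than two nodes. We leave open whether the subpolynomial factor in Corollary 1 can be removed.

## REFERENCES

Anonymous. SheaFormer: Sheaf diffusion as a structured multi-head operator. Under review at *ICLR*, 2027.

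Neria Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968, 2026.

A. S. Besicovitch. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, 15:3–6, 1940.

Cristian Bodnar, Francesco Di Giovanni, Benjamin P. Chamberlain, Pietro Liò, and Michael M. Bronstein. Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs. In *NeurIPS*, 2022.

César Bravo, Alexander Kozachinskiy, and Cristóbal Rojas. On dimensionality of feature vectors in MPNNs. In *ICML*, 2024.

Floris Geerts, Filip Mazowiecki, and Guillermo A. Pérez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. In *ICML*, 2021.

Jakob Hansen and Thomas Gebhart. Sheaf neural networks. arXiv:2012.06333, 2020.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

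Emanuele Mule, Stefano Fiorini, Antonio Purificato, Federico Siciliano, Stefano Coniglio, and Fabrizio Silvestri. Directional sheaf hypergraph networks: Unifying learning on directed and undirected hypergraphs. In *ICLR*, 2026.

Emanuele Rossi, Bertrand Charpentier, Francesco Di Giovanni, Fabrizio Frasca, Stephan Günnemann, and Michael Bronstein. Edge directionality improves learning on heterophilic graphs. In *Learning on Graphs*, 2023.

Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

Xitong Zhang, Yixuan He, Nathan Brugnone, Michael Perlmutter, and Matthew Hirn. MagNet: A neural network for directed graphs. In *NeurIPS*, 2021.

## A CONSTRUCTION OF THE THREE ORIENTATIONS

Fix $L\ge1$, and put $R=2L+4$ and $N=2R$. We first define a base graph. Each of its *vertices* has a height and a positive integer weight.

**Rings.** There are four towers $\tau=1,2,3,4$, with slopes $(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_4)=(1,-1,0,0)$. For $0\le r\le R$, the ring $(\tau,r)$ consists of the vertices $(\tau,r,x)$ with $x\in\mathbb Z_{32N}$. They have height $r$ and weight

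$$m=2N+\varepsilon_\tau(N+r)\in[N/2,\,7N/2].$$

The vertex $(\tau,r,x)$ sends arcs to:

- $(\tau,r',x+s)$, for $r'\in\{r-1,r+1\}\cap[0,R]$ and $1\le s\le N$;
- $(\tau,r,x+s)$, for $1\le s\le4m-N-1$ if $r=0$, and for $1\le s\le4m-2N$ if $r\ge1$.

All shifts are smaller than $16N$, so there are no loops, repeated arcs or opposite arcs.

**Hubs.** Split $\mathbb Z_{32N}$ into eight blocks of $4N$ consecutive residues. Each block has its own pair of hubs $P,P'$, of height $-1$ and weight $2N$. Every vertex $v=(\tau,0,x)$ is joined to the two hubs of the block of $x$. It is either *forward*, with arcs $P\to v\to P'$, or *backward*, with arcs $P'\to v\to P$.

The table defines the three orientations. It also counts the out-neighbors of each hub that have weights $3N$, $N$ and $2N$, in this order. The in-neighbors of a hub are the out-neighbors of its partner.

| Orientation | $v$ is forward when | Out-neighbors of $P$ | Out-neighbors of $P'$ |
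|---|---|---|---|
| $A$ | $\tau\in\{1,2\}$ | $(4N,4N,0)$ | $(0,0,8N)$ |
| $B$ | $\tau\in\{1,3\}$ | $(4N,0,4N)$ | $(0,4N,4N)$ |
| $C$ | $x$ is even | $(2N,2N,4N)$ | $(2N,2N,4N)$ |

**Blow-up.** Replace each vertex of weight $m$ by $m$ *nodes*, which inherit its height and weight. Replace each arc $v\to v'$ by all arcs from the nodes of $v$ to the nodes of $v'$. This gives $G_A$, $G_B$ and $G_C$. Adjacent nodes differ in height by at most one, and the orientations differ only on edges at hub nodes.

**Lemma 2.** *The common underlying graph is simple and connected. It has $256N^2$ nodes at each height $0,\dots,R$, it has $32N$ hub nodes, and its degrees are at most $98N^2$. In all three orientations:*

1. *A node of weight $m$ and height at most $R-1$ has degree $8m^2$.*
2. *Every node of height at most $R-2$ satisfies Eq. 4.*
3. *All nodes are balanced, except the hub nodes of $G_B$. Their out- and in-degrees are $20N^2$ and $12N^2$, in one order or the other.*

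*Proof.* Each ring of height $0$ is connected by its arcs of shift $1$. Every higher vertex has a neighbor one level down, and every hub has neighbors in all four rings of height $0$. Hence the base graph and its blow-up are connected. The four ring weights at a given height sum to $8N$, and there are sixteen hubs, which gives the node counts.

The out-degree of a node is the total weight of the out-neighbors of its vertex, and likewise for the in-degree. The in- and out-neighbors of a ring vertex have the same multiset of weights, so ring nodes are balanced. A ring vertex of weight $m$, slope $\varepsilon$ and height $r<R$ has $4m$ out-neighbors. Their total weight is

$$\begin{aligned}(m-\varepsilon N)+N(m+\varepsilon)+(4m-N-1)m&=4m^2&&\text{if }r=0,\\ N(m-\varepsilon)+N(m+\varepsilon)+(4m-2N)m&=4m^2&&\text{if }0<r<R.\end{aligned}$$

At height $R$, the positive term $N(m+\varepsilon)$ is missing. A hub has $m=2N$. By the table it has $8N=4m$ out-neighbors and $4m$ in-neighbors, of combined weight $32N^2=8m^2$. This weight splits evenly in $A$ and $C$, and as $20N^2+12N^2$ in $B$. This proves items 1 and 3 and the degree bound.

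Now let $i$ have weight $m$ and height at most $R-2$. By item 1, each neighboring vertex of weight $m'$ contributes $m'/\sqrt{8m^2\cdot8m'^2}=1/(8m)$ to one of the sums in Eq. 4. Each sum receives $4m$ such contributions, which proves item 2. □

## B PROOFS

### Proof of Theorem 1

The size bounds and the claims about balance follow from Lemma 2.

*Equality of representations.* Consider either a role-blind network on $(G_A,G_B)$ or any sheaf network on $(G_A,G_C)$. We show by induction on $t\le L$ that, after $t$ layers, each node has the same representation in both orientations, and that all nodes of height at most $R-2t$ have a common representation. This holds for $t=0$.

Suppose it holds for some $t<L$, with common value $X_*$. Put

$$Y_*=W_1X_*W_2,\qquad F_\pm=\Phi(X_*,X_*,\pm1),\qquad K=\tfrac12\big(F_+^\top F_++F_-^\top F_-\big).$$

At a node $j$ of height at most $R-2t-1$, the restriction maps are $F_\pm$ according to role. Hence

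$$D_j=|\mathcal N^+(j)|\,F_+^\top F_++|\mathcal N^-(j)|\,F_-^\top F_-=d_jK.$$

The last equality holds in the first case because $F_+=F_-$, and in the second because both orientations are Eulerian. For every node $i$ of height at most $R-2t-2$, Eqs. 1 and 4 now give

$$Z_i=\tfrac12Y_*+\tfrac14K^{-1/2}\big(\omega F_+^\top F_-+\bar\omega F_-^\top F_+\big)K^{-1/2}Y_*.$$

This value depends neither on $i$ nor on the orientation.

Every other node has height at least $R-2t-1\ge5$. The edges at that node and at its neighbors have the same direction in both graphs, so its value $Z_i$ also agrees. Thus all pairs $(X_i,Z_i)$ agree between the orientations, and so does their multiset. Applying $\Psi$ completes the induction.

*Separation in part (1).* Take $q=0$, $d=c=1$, $X_i=1$ and $W_1=W_2=1$. On a graph, SheaFormer's generator is then $F_{i\lhd e}=(\mathbf u_iW_{\rm node})(\mathbf h_{i\lhd e}W_{\rm edge})$. Here $\mathbf u_i=(1,0)$, and the context $\mathbf h_{i\lhd e}$ is $(1,0,0,0)$ at a tail and $(0,0,1,0)$ at a head.

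Choose $W_{\rm node}=(1,0)^\top$ and $W_{\rm edge}=(1,0,2,0)^\top$. Tails receive coefficient $1$ and heads receive coefficient $2$, so

$$D_i=|\mathcal N^+(i)|+4|\mathcal N^-(i)|,\qquad Z_i=\tfrac12+\sum_{j\text{ adjacent to }i}(D_iD_j)^{-1/2}.$$

Balanced nodes have $D_i=\frac52d_i$. By Eq. 4, $Z_i=9/10$ on $G_A$ at all heights up to $R-2$. On $G_B$, the values at heights at least $1$ are unchanged. The hub nodes of $G_B$ have $D_i=\frac{17}8d_i$ or $D_i=\frac{23}8d_i$, so their values are $\frac12+4/\sqrt{85}$ and $\frac12+4/\sqrt{115}$. Both differ from $9/10$ by more than $0.02$.

Since $R\ge6$, the heights $1,\dots,R-2$ contain more than half of all nodes. Therefore $9/10$ is the most frequent value in both graphs, and it occurs strictly less often in $G_B$.

To pass through the rest of the layer, we use the multiplicity argument of Anonymous (2027). With identity scale and zero shift, the regularized whitening applies one invertible real-affine map to all nodes of a graph. The residual adds a constant. The last layer has no activation, and its output normalization, with the same choice of scale and shift, is again injective. The largest multiplicity is thus preserved in each graph, so the output multisets differ.

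*Separation in part (2).* The statistic $\sum_{j\in\mathcal N^+(i)}1/d_j$ is Eq. 3 with $\varphi=\mathbf 1[\rho_{ie}=1]\,d_i/d_j$. At each ring node it has the same value in $G_A$ and $G_C$, since all hub nodes have the same degree. At a hub node, each out-neighboring vertex of weight $m'$ contributes $1/(8m')$. By the table, the hub values are $2/3$ and $1/2$ in $G_A$, and all equal $7/12$ in $G_C$. Hence the multisets differ. □

### Proof of Lemma 1

Work on the disjoint union of $G$ and $G'$. Embed the input by copying it into every entry of $X_i$. We maintain two invariants: all entries have positive real part, and after $t$ layers the value $X_i$ determines the class of $i$ in $\mathcal P_t$. Call the sets of nodes with equal current representation *cells*. There are at most $2n$ cells.

*The generator.* Reserve one stream for each triple $(A,B,\lambda)$, where $A\ne B$ are cells and $\lambda\in\{\pm1,\pm2\}$. In this stream, the coefficient of $i$ on an edge $\{i,j\}$ is $\lambda/3$ if $i\in A$ and $j\in B$, and $1/3$ otherwise. At least one of the $16n^2$ streams remains. In the remaining streams, all coefficients are $1/3$.

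The coefficients are nonzero, so every $D_i$ is positive definite. They lie in $(-1,1)$ and are functions of $(X_i,X_i+X_j)$. A sufficiently wide MLP interpolates any function on a finite set, so a generator with $\tanh$ output realizes them exactly.

*The propagated values.* Let $x_i=(X_i)_{11}$, and let $x_C\neq0$ be its value on the cell $C$. Let $z_i\in\mathbb C^d$ collect the results of propagating $x$ in every stream. Fix $i\in A$ and a cell $B\ne A$, and write $z_i(\lambda)$ for the entry in stream $(A,B,\lambda)$. In this stream,

$$D_i=\tfrac19d_i\big(1+(\lambda^2-1)\pi_i(B)\big),\qquad D_j=\tfrac19d_j\quad\text{for }j\in B.$$

Replacing $\lambda$ by $-\lambda$ changes no normalizing factor. In row $i$ of Eq. 1, it negates exactly the terms with $j\in B$. Hence

$$z_i(\lambda)-z_i(-\lambda)=\frac{\lambda\,x_B\big(\omega w_i^+(B)+\bar\omega w_i^-(B)\big)}{\sqrt{1+(\lambda^2-1)\pi_i(B)}}.$$

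Since $4q\notin\mathbb Z$, the numbers $\omega$ and $\bar\omega$ are linearly independent over $\mathbb R$. The case $\lambda=1$ therefore determines $w_i^+(B)$ and $w_i^-(B)$. If both vanish, then $\pi_i(B)=0$. Otherwise the case $\lambda=2$ determines $\pi_i(B)$.

For the cell $A$ itself, $\pi_i(A)=1-\sum_{B\ne A}\pi_i(B)$. A stream with constant coefficients returns $\frac12x_A+\frac12\sum_Cx_C(\omega w_i^+(C)+\bar\omega w_i^-(C))$, which then determines $w_i^\pm(A)$. The classes of $\mathcal P_t$ are unions of cells, and the quantities in Eq. 5 are additive. Thus $(X_i,z_i)$ determines the class of $i$ in $\mathcal P_{t+1}$.

*The update.* Take $W_1=\mathbf 1\mathbf e_1^\top$ and $W_2=\eta\,\mathbf e_1(1,-1)$ with $\eta>0$, so that $Z_i=\eta(z_i,-z_i)$. For small $\eta$, the two residual updates equal

$$X_i+\eta(z_i,-z_i)\qquad\text{and}\qquad X_i+\eta\big(\sigma(z_i),\sigma(-z_i)\big),$$

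and all real parts stay positive. In both cases the added term is an injective function of $z_i$. Choose $\eta$ small enough that nodes in different cells also keep different representations. The new representation then determines $(X_i,z_i)$, which restores the second invariant. □

### Proof of Theorem 2

Use the constants of Eq. 6 and put $h=2\ell(b+1)$, so that $T=2(h+b+1)$. Suppose, for a contradiction, that $j$ and $j'$ are adjacent to $u$, share a class of $\mathcal P_T$, and have $d_j\ne d_{j'}$.

*Setup.* For $0\le r\le T$, let $C_r$ be the class of $\mathcal P_{T-r}$ that contains $u$ if $r$ is even, and the class that contains $j$ and $j'$ if $r$ is odd. Then $C_r\subseteq C_{r+2}$. For $r<T$, the definition of the refinement shows that

$$\pi_r:=\pi_x(C_{r+1})\qquad\text{and}\qquad w_r:=w_x(C_{r+1})$$

do not depend on $x\in C_r$. Both are positive, because $u$ and $j$ are adjacent. In particular, every node of $C_r$ has a neighbor in $C_{r+1}$.

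Let $V_0=\{u\}$, and let $V_{r+1}$ be the set of nodes of $C_{r+1}$ that have a neighbor in $V_r$. These sets lie in the component of $u$. Moreover $V_r\subseteq V_{r+2}$, since a node of $V_r$ lies in $C_{r+2}$ and has a neighbor in $V_{r+1}$.

**Step 1: for $r+2\le T$, some degree occurs in $V_{r+2}$ but not in $V_r$.**

Put $y_x=d_x^{-1/2}$ and $\lambda_r=w_r/\pi_r$. For $x\in C_r$, Eq. 5 gives

$$\frac{\sum_{z\in C_{r+1}}a_{xz}\,y_z}{\sum_{z\in C_{r+1}}a_{xz}}=\lambda_r\,y_x. \tag{7}$$

Let $M_r$ and $m_r$ be the maximum and minimum of $y$ on $V_r$. By Eq. 7, $M_{r+1}\ge\lambda_rM_r$ and $m_{r+1}\le\lambda_rm_r$.

Suppose that $V_{r+2}$ has no new degree. Then $m_r=m_{r+2}\le\lambda_r\lambda_{r+1}m_r$, so $\lambda_r\lambda_{r+1}\ge1$. It follows that equality holds throughout

$$M_r=M_{r+2}\ge\lambda_{r+1}M_{r+1}\ge\lambda_{r+1}\lambda_rM_r\ge M_r.$$

An average attains an upper bound on its terms only if every term does. Eq. 7 therefore gives two rules.

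- If $x\in V_r$ has $y_x=M_r$, then all its neighbors in $C_{r+1}$ have $y=M_{r+1}$.
- If $x\in V_{r+1}$ has $y_x=M_{r+1}$, then all its neighbors in $C_{r+2}$ have $y=M_r$.

Choose a maximizer $x_r\in V_r$ and a walk $u=x_0,\dots,x_r$ with $x_s\in V_s$. Each $x_s$ lies in whichever of $V_r,V_{r+1}$ has an index of the same parity as $s$. Applying the rules backward along the walk shows that $u$ is a maximizer in the set with even index. One more application gives $y_j=y_{j'}$, a contradiction.

This proves Step 1. In particular, $V_r$ contains at least $\lfloor r/2\rfloor+1$ distinct degrees.

**Step 2: the degrees are almost as sparse as squares.** We prove the following claim.

> $(*)$ Let $r\le2h$, and let $\theta>0$ be such that $\theta d_x$ is an integer for all $x\in V_r$. Among any $p$ nodes of $V_r$ with distinct degrees, one has $\theta d_x\ge(p/\kappa)^2$.

Write $[a]$ for the class of a positive rational $a$ modulo squares of rationals. Under multiplication, these classes form a vector space over $\mathbb F_2$ with the primes as a basis. Each class contains exactly one squarefree positive integer. We use the theorem that the square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940).

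For $r<T$ and $x\in C_r$, we have $w_r=\sum_{z\in C_{r+1}}a_{xz}(d_xd_z)^{-1/2}$. Each nonzero term is a positive rational multiple of $\sqrt f$, where $f$ is the squarefree integer in $[d_xd_z]$. Positive terms cannot cancel. Hence the set

$$\Gamma_r=\{[d_xd_z]:z\in C_{r+1}\text{ adjacent to }x\}$$

is determined by the number $w_r$, and does not depend on $x\in C_r$. It follows that the sets $S_r=\{[d_x]:x\in V_r\}$ satisfy $S_{r+1}=S_r\Gamma_r$, where the right side is the set of all products.

Taking $x=u$ or $x=j$ shows that $[d_ud_j]\in\Gamma_r$ for every $r$, and that $\Gamma_r\subseteq\Gamma_{r+2}$. Thus the sets $\Lambda_s=\Gamma_{2s}\Gamma_{2s+1}$, for $0\le s\le h+b$, contain the identity and increase with $s$. They satisfy

$$S_{2s}=[d_u]\,\Lambda_0\cdots\Lambda_{s-1}\qquad(0\le s\le h+b+1).$$

Let $\mathcal H$ be the subspace spanned by $\Lambda_h$. The set $S_T$ contains $[d_u]$ times every product of at most $b+1$ elements of $\Lambda_h$. If $\dim\mathcal H\ge b+1$, this gives $|S_T|\ge2^{b+1}>\Delta$, which is impossible for degrees in $\{1,\dots,\Delta\}$. Hence $\dim\mathcal H\le b$.

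For even $r\le2h$ we have $S_r\subseteq[d_u]\mathcal H$. For odd $r\le2h$ we have $S_r[d_ud_j]\subseteq S_{r+1}\subseteq[d_u]\mathcal H$. In both cases, $S_r$ lies in one coset of $\mathcal H$.

We next count the integers in a coset. Choose $\dim\mathcal H$ primes whose coordinates determine an element of $\mathcal H$, for example the pivot coordinates of a basis in echelon form. The squarefree integers $f$ in any one coset are divisible by pairwise different subsets of these primes. Therefore

$$\sum_ff^{-1/2}\le\prod_{\text{chosen primes }\mathsf p}\big(1+\mathsf p^{-1/2}\big)\le\exp\Big(\sum_{i=1}^bi^{-1/2}\Big)\le\kappa.$$

At most $\sqrt{\xi/f}$ integers in $[1,\xi]$ have squarefree part $f$. So at most $\kappa\sqrt\xi$ integers in $[1,\xi]$ have their class in a given coset. In $(*)$, the number $\theta$ is rational, and the $p$ numbers $\theta d_x$ are distinct positive integers with classes in one coset. The largest is therefore at least $(p/\kappa)^2$, as claimed.

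Apply $(*)$ with $r=2h$, $\theta=1$ and $p=h+1$. It gives $\ell<h+1\le\kappa\sqrt\Delta$. Thus the minimum in Eq. 6 cannot be $\Delta^{1/2}$, and

$$\ell\ge3\kappa n^{1/3}. \tag{8}$$

**Step 3: the component has more than $n$ nodes.**

Let $v_0=u$. For $1\le s\le h$, use Step 1 to choose $v_s\in V_{2s}$ whose degree does not occur in $V_{2s-2}$. These nodes have distinct degrees.

Group the indices $0,\dots,h$ by the value of $\lfloor\log_2d_{v_s}\rfloor$. Call $s$ *late* if at least $\ell$ smaller indices lie in its group. There are at most $b+1$ groups, so at least $h+1-\ell(b+1)>\ell$ indices are late. Every late index satisfies $s\ge\ell\ge3$. We claim that, for each late $s$,

$$|V_{2s+1}\setminus V_{2s-3}|+|V_{2s}\setminus V_{2s-2}|\ge\frac{\ell^2}{8\kappa^2}. \tag{9}$$

*Case 1: $v_s$ has no neighbor in $V_{2s-3}$.* Put $\theta=\pi_{2s}$. For $x\in V_{2s}$, the number $\theta d_x$ counts the edges between $x$ and $C_{2s+1}$, so it is an integer. Apply $(*)$ to $\ell$ earlier nodes $v_{s'}$ from the group of $s$, all of which lie in $V_{2s}$. One of them has $\theta d_{v_{s'}}\ge\ell^2/\kappa^2$.

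Degrees within a group differ by a factor of less than two, so $\theta d_{v_s}\ge\ell^2/(2\kappa^2)$. At most two edges join any pair of nodes. Hence $v_s$ has at least $\ell^2/(4\kappa^2)$ neighbors in $C_{2s+1}$. They all lie in $V_{2s+1}\setminus V_{2s-3}$.

*Case 2: $v_s$ has a neighbor $z\in V_{2s-3}$.* Since $v_s\notin V_{2s-2}$, the definition of $V_{2s-2}$ forces $v_s\notin C_{2s-2}$. Thus $v_s\in C_{2s}\setminus C_{2s-2}$. Put $\theta=\pi_{2s-1}-\pi_{2s-3}$. Every $x\in V_{2s-3}$ lies in both $C_{2s-3}$ and $C_{2s-1}$, so it has exactly $\theta d_x$ edges to $C_{2s}\setminus C_{2s-2}$. Taking $x=z$ shows that $\theta>0$.

By Step 1, $V_{2s-3}$ contains at least $s-1\ge\ell/2$ distinct degrees. By $(*)$, some $x\in V_{2s-3}$ has at least $\ell^2/(4\kappa^2)$ edges to $C_{2s}\setminus C_{2s-2}$, and hence at least $\ell^2/(8\kappa^2)$ neighbors there. Since $x\in V_{2s-1}$, these neighbors lie in $V_{2s}\setminus V_{2s-2}$. This proves Eq. 9.

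The sets $V_r$ increase along each parity. A node therefore lies in at most two of the sets $V_{2s+1}\setminus V_{2s-3}$, and in at most one of the sets $V_{2s}\setminus V_{2s-2}$. Summing Eq. 9 over the late indices gives $\ell^3\le24\kappa^2n$. But Eq. 8 gives $\ell^3\ge27\kappa^3n$, and $\kappa\ge1$. This contradiction proves the theorem. □

### Proof of Theorem 3

Run the refinement on the disjoint union of $G$ and $G'$. By Theorem 2, for every $t\ge T$, the neighbors of a node within one class of $\mathcal P_t$ have equal degree. This is the only property of $T$ that we use. It already holds with $T=0$ if both graphs are regular or if the input feature determines the degree.

**(1)** Suppose that every class of $\mathcal P_{T+k}$ contains equally many nodes of $G$ and of $G'$. The same then holds for all earlier partitions. We show by induction on $s\le k$ that the representation after $s$ ratio layers is constant on each class of $\mathcal P_{T+s}$. This holds for $s=0$.

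Let $s<k$ and $t=T+s$. If $i$ has a neighbor $j$ in $C\in\mathcal P_t$, then all its neighbors in $C$ have degree $d_j$, and Eq. 5 gives

$$\frac{d_j}{d_i}=\Big(\frac{\pi_i(C)}{w_i(C)}\Big)^2,\qquad\frac{|\mathcal N^\pm(i)\cap C|}{d_i}=\frac{w_i^\pm(C)\,\pi_i(C)}{w_i(C)}.$$

The right-hand sides are determined by the class of $i$ in $\mathcal P_{t+1}$. So is the set of classes $C$ in which $i$ has a neighbor. By the induction hypothesis and Eq. 3, the class of $i$ in $\mathcal P_{t+1}$ therefore determines $(X_i,U_i)$. Since the class counts agree, the multiset of these pairs is the same in both graphs. Hence $X_i'$ is also determined by the class of $i$, which completes the induction.

Equal class counts thus imply equal output multisets. Consequently, if $k$ ratio layers separate the graphs, some class of $\mathcal P_{T+k}$ has different counts in $G$ and $G'$. The output of the depth-$(T+k)$ network of Lemma 1 determines the class of each node, so this network separates the graphs.

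**(2)** It suffices to write a sheaf layer as two ratio layers. The first takes $\varphi=\Phi^\top\Phi$ and stores $K_i=D_i/d_i$ alongside $X_i$. The second takes

$$\varphi=\tfrac12\,\omega^{\rho_{ie}}\,(d_j/d_i)^{-1/2}\,K_i^{-1/2}\,\Phi(X_i,X_j,\rho_{ie})^\top\,\Phi(X_j,X_i,-\rho_{ie})\,K_j^{-1/2}\,W_1X_jW_2.$$

By Eq. 1, $Z_i=\frac12W_1X_iW_2+U_i$. The update of the second ratio layer can therefore evaluate Eq. 2. Part (1), applied with $2k$ layers, finishes the proof. □

### Proof of Corollary 1

For large $n$, apply Theorem 1(1) with $L$ equal to a sufficiently small constant times $n^{1/3}$, rounded down. The graph then has at most $n$ nodes. Every DSHN is role-blind, so $L^*(n)>L$. Taking $L$ proportional to $\Delta^{1/2}$ gives the lower bound in terms of the degree.

By Theorem 3(2) with $k=1$, depth $T(n,\Delta)+2$ always suffices. Eq. 6 bounds this by $\Delta^{1/2}e^{O(\sqrt{\log\Delta})}$ for every $n$. Degrees never exceed $2n$, so taking $\Delta=2n$ gives the bound $n^{1/3}e^{O(\sqrt{\log n})}$. □
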